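# An exponential iteration lower bound for proximal symmetric ADMM in total-variation super-resolution with uniform blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Sun, Tong and Xu proved that a proximal symmetric alternating direction method of multipliers (FSR-SADMM) converges to a minimizer of the total-variation super-resolution problem. We show that reaching even a constant per-pixel accuracy can take exponentially many iterations. Fix a magnification factor $d$ and a periodic uniform blur of side $\omega d$, where $\omega$ is an integer with $\omega\ge9$ for isotropic and $\omega\ge2$ for anisotropic total variation. Fix the parameters of the method, and start from zero or from a periodic bicubic interpolation of the data. Then there are arbitrarily large $n\times n$ observations, of bit depth independent of $n$, on which each of the first $2^{cn}$ iterates has root-mean-square distance at least $c>0$ from every minimizer. The proof encodes an ill-conditioned linear system in the data and compares two runs of the method. The same construction shows that the minimizers can be exponentially sensitive to the data.

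**Keywords:** single image super-resolution; total variation; symmetric alternating direction method of multipliers; iteration complexity; lower bound

## 1 Introduction

Single image super-resolution recovers a high-resolution (HR) image $x$ from a blurred and decimated low-resolution (LR) observation $y$. With a total-variation (TV) prior, one solves

$$\min_x\ F_y(x):=\tfrac12\|y-Kx\|^2+\alpha\,\phi(Ax),\qquad K=\Phi H. \tag{1.1}$$

Here $H$ is the blur, $\Phi$ is the decimation, $A$ is the forward-difference gradient, and $\alpha>0$. The function $\phi(u)=\sum_P|u_P|$ sums over pixels either the Euclidean norm (isotropic TV) or the $\ell_1$ norm (anisotropic TV).ᵃ

Zhao et al. [2] solved (1.1) by an ADMM scheme, FSR-ADMM, whose image step treats $\Phi$ and $H$ together. Gao et al. [1] added a proximal term and a second multiplier update:

$$
\begin{aligned}
x^{k+1}&=\arg\min_x\ \tfrac12\|y-Kx\|^2-\langle\lambda^k,Ax\rangle+\tfrac\mu2\|Ax-u^k\|^2+\tfrac12\|x-x^k\|_R^2,\\
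\lambda^{k+1/2}&=\lambda^k-r\mu(Ax^{k+1}-u^k),\\
u^{k+1}&=\arg\min_u\ \alpha\phi(u)+\langle\lambda^{k+1/2},u\rangle+\tfrac\mu2\|Ax^{k+1}-u\|^2,\\
\lambda^{k+1}&=\lambda^{k+1/2}-s\mu(Ax^{k+1}-u^{k+1}).
\end{aligned}\tag{1.2}
$$

Their FSR-SADMM has $R=\frac\mu\tau I-\mu A^TA$, while $R=0$, $r=0$, $s=1$ gives FSR-ADMM. They proved convergence of the iterates for $r\in(0,1)$ and $s\in(0,1]$, and their experiments stop within a few hundred iterations.

It is natural to ask for a quantitative version of this theorem. How many iterations bring the *image* within a fixed per-pixel error of a minimizer? The known ergodic $O(1/k)$ bounds [3–5] concern gap functions, which need not control this error. Local linear convergence results [6, 7] require nondegeneracy and apply only after a transient. Lower bounds for splitting methods, such as those in [8, 9], choose their functions and operators freely. In (1.1) these are prescribed, and only $y$ can be chosen. We know of no earlier lower bound that is superpolynomial in the image size for TV restoration with a fixed blur.

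Our results concern any factor $d\ge1$ and a uniform blur of side $\omega d$, with integer $\omega\ge9$ (isotropic) or $\omega\ge2$ (anisotropic). The case $d=1$, $\omega=9$ is the standard $9\times9$ deblurring problem. The contributions are as follows.

1. For fixed parameters, periodic boundaries and the usual starting points, (1.2) can keep a constant per-pixel error during $2^{cn}$ iterations on $n\times n$ data (Theorem 4.2). The data have a number of equally spaced gray levels that does not depend on $n$. No fixed choice of $r$, $s$, $\mu$, $\tau$ in the range of [1] avoids this.
2. Two bounded observations at distance at most $2^{-cn}$ can have solution sets at a constant per-pixel distance (Theorem 4.1). Thus every accurate reconstruction map has an exponentially large Lipschitz constant.
3. For anisotropic TV, the condition $\omega\ge2$ in Theorem 4.2 is sharp. For isotropic TV, versions of both bounds hold with nonperiodic boundaries, the setting that motivated [1].

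Section 2 fixes the setting and records a contraction inequality. Section 3 constructs the data, and Section 4 proves the lower bounds. Section 5 concludes, and the Appendix constructs a flow needed for isotropic TV.

## 2 Preliminaries

### 2.1 Setting and notation

The HR grid has side $dn$ and the LR grid has side $n$. Both are periodic unless stated otherwise. The first coordinate indexes columns and the second indexes rows. Each LR pixel corresponds to a $d\times d$ *block* of HR pixels, and $Bx$ is the array of block means of $x$. Uniform blur of side $\omega d$ followed by decimation is

$$K=QB,\qquad (Q\xi)(a,b)=\omega^{-2}\sum_{0\le a',b'<\omega}\xi(a+a',b+b').$$

We write $\mathrm{TV}(x)=\phi(Ax)$ and consider two cases:

- **(I)** isotropic TV and $\omega\ge9$;
- **(II)** anisotropic TV and $\omega\ge2$.

Since $K$ preserves constants, (1.2) is well defined and the set $X^*(y)$ of minimizers is nonempty and compact. We measure the error by

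$$\operatorname{err}(x;y)=\frac1n\min_{x^*\in X^*(y)}\|B(x-x^*)\|.$$

As $\|B\|=1/d$, this is at most the root-mean-square distance from $x$ to $X^*(y)$.

Write $w=(x,u,\lambda)$, and let the starting point be $w^0=W_0(y)$. We fix $r\in[0,1)$, $s\in(0,1]$ and $L\ge1$, and assume

$$\mu\ge1/L,\qquad 0\preceq R\preceq L\mu I,\qquad \|W_0(0)\|\le Ln,\qquad \|W_0(y)-W_0(y')\|\le L\|y-y'\|. \tag{2.1}$$

This allows the zero start. It also allows bicubic interpolation for $x^0$, with $u^0=Ax^0$ and $\lambda^0=0$. Positive constants $c,C$ depend only on $d,\omega,\alpha,r,s,L$ and the case, and may change from line to line.

### 2.2 A contraction inequality

Put $\nu^k=\lambda^k/\mu+ru^k$ and $\rho^k=Ax^k-u^k$. The optimality conditions of (1.2) give

$$
\begin{aligned}
\nu^{k+1}&=\nu^k-(r+s)\rho^{k+1},\\
g^{k+1}&=\mu A^T\big(\nu^k+(1-r)u^k-Ax^{k+1}\big)-R(x^{k+1}-x^k),\\
q^{k+1}&=\mu\big(-\nu^k+rAx^{k+1}+\rho^{k+1}\big),
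\end{aligned}\tag{2.2}
$$

where $g^k=K^T(Kx^k-y)$ and $q^k\in\alpha\,\partial\phi(u^k)$.

The relations (2.2) are linear in $(w,g,q)$. They are also satisfied by every constant sequence $w=(v,Av,\lambda)$, $g=A^T\lambda$, $q=-\lambda$. Define the seminorm

$$\|w\|_*^2=\mu^{-1}\|x\|_R^2+(1-r)\|u\|^2+(r+s)^{-1}\|\lambda/\mu+ru\|^2.$$

By (2.1), $\|w\|_*\le C\|w\|$. The next lemma is the algebra of [1, Lemmas 4.1 and 4.2], stated so that it applies to differences of runs.

**Lemma 2.1** *Every sequence satisfying the linear relations (2.2) obeys*

$$\|w^{k+1}\|_*^2\le\|w^k\|_*^2-\frac2\mu\big(\langle x^{k+1},g^{k+1}\rangle+\langle u^{k+1},q^{k+1}\rangle\big).$$

*Proof* Omit the index $k$, write $+$ for $k+1$, and put $\rho=\rho^+$. By (2.2),

$$\mu^{-1}\big(\langle x^+,g^+\rangle+\langle u^+,q^+\rangle\big)=\langle\rho,\nu\rangle-\|\rho\|^2+(1-r)\langle Ax^+,u-u^+\rangle+\mu^{-1}\langle x^+,R(x-x^+)\rangle.$$

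Expanding squares shows that twice the right-hand side equals

$$\|w\|_*^2-\|w^+\|_*^2-\mu^{-1}\|x-x^+\|_R^2-(1-r)\|u-Ax^+\|^2-(1-s)\|\rho\|^2.\qquad\square$$

## 3 Construction

### 3.1 A cone on which TV is linear

Let $n=2\omega M$. Divide the LR grid into $\omega\times\omega$ *cells*, indexed by $0\le i,j<2M$. The *tile* $(\gamma,e)$ consists of the four cells with $i\in\{2\gamma,2\gamma+1\}$ and $j\in\{2e,2e+1\}$.

In each cell we use the same set $S$ of *sites*. A *pattern* is a function on $S$, extended by zero to the cell. We give patterns the following linear coordinates.

- In case (I), $S=\{2,5\}\times\{1,4,7\}$, and for $\beta=0,1,2$,
$$\ell_\beta(t)=t(2,1+3\beta),\qquad \ell_{3+\beta}(t)=t(5,1+3\beta).$$
- In case (II), $S=\{0,1\}^2$, and
$$\ell_0=t(0,0)-t(0,1),\quad \ell_1=2\big(t(1,0)-t(0,0)\big),\quad \ell_2=t(1,1)-t(1,0),\quad \ell_3=t(0,1).$$

We call $\ell_0,\ell_1,\ell_2$ the *ports*. They have two properties.

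**(P1)** The ports of a pattern with zero column sums add up to zero. Conversely, every zero-sum triple $f$ is the triple of ports of such a pattern $Vf$, with $V$ linear.

**(P2)** Some pattern $h$ has zero row sums and three nonzero ports.

In case (I), (P1) is immediate, and $h$ is $1$ on the first column of sites and $-1$ on the second. In case (II), the pattern with columns $(a,-a)$ and $(b,-b)$ has ports $(2a,2b-2a,-2b)$. We take $h(0,0)=1$, $h(1,0)=-1$ and $h=0$ elsewhere.

A *table* $t$ is an LR array that carries a pattern $t_{ij}$ in each cell. It is *admissible* if every coordinate of every pattern $(-1)^{i+j}t_{ij}$ is nonnegative. For a general LR array $\xi$, we let $\xi_{ij}$ denote its restriction to the sites of cell $(i,j)$.

Isotropic TV requires one local ingredient. A pixel *owns* the edges to its right and upper neighbors. A field $p$ assigns to each pixel $P$ the pair $p_P$ of fluxes on these edges, and $(A^Tp)_P$ is the net inflow at $P$.

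Fix a block $\mathcal I$ in $\mathbb Z^2$, and call its four neighboring blocks the *arms*. The pixels of $\mathcal I$, and those immediately to its left or below it, are *special*. All other pixels are *ordinary*.

**Lemma 3.1** *For isotropic TV there are $\theta>0$, an image $\chi\ge0$ supported on $\mathcal I$ with mean one there, and a field $p$ supported on edges inside the union of $\mathcal I$ and its arms, such that:*

- *$|p_P|\le1$ everywhere, with strict inequality at ordinary pixels;*
- *$A^Tp$ is constant on each block and equals $\theta$ on $\mathcal I$;*
- *$\langle p,A\chi\rangle=\mathrm{TV}(\chi)$.*

The proof is in the Appendix.

**Lemma 3.2** *In cases (I) and (II) there are an LR array $\eta$ and a linear map $E$ from tables to HR images, with $BEt=t$ and $\|Et\|\le C\|t\|$, that have the following properties.*

*(i) $\mathrm{TV}(x)\ge\langle\eta,Kx\rangle$ for all $x$. Let $\mathcal C$ be the convex cone on which equality holds.*

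*(ii) If $t$ is admissible, then $Et\in\mathcal C$.*

*(iii) If $x\in\mathcal C$, then $Bx$ is a constant plus a table $t$ with $(-1)^{i+j}\ell_\beta(t_{ij})\ge0$ for $\beta=0,1,2$.*

*The restriction of $\eta$ to a tile depends neither on the tile nor on $n$. Its entries are integer multiples of a common positive number.*

*Proof* We construct a function $\zeta_0$ on one cell, and let $\zeta$ equal $(-1)^{i+j}\zeta_0$ on cell $(i,j)$. It suffices to prove the assertions with $\langle\zeta,Bx\rangle$ in place of $\langle\eta,Kx\rangle$.

Indeed, let $X,Y$ be the unit shifts of the LR grid. Then $\omega^2Q^T(1-X)(1-Y)=(1-X^\omega)(1-Y^\omega)$. Hence $Q^T\eta=\zeta$ if on each tile we put

$$\eta=\omega^2(1-X)(1-Y)\zeta_0, \tag{3.1}$$

with $\zeta_0$ placed in the lower left cell and extended by zero.

*Case (I).* Place a copy of Lemma 3.1 at each of the six site blocks of a cell. These blocks and their arms are disjoint and lie in the cell. Let $p$ be the sum of the six fields.

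The edges inside the cell that are owned by ordinary pixels connect all its pixels outside the site blocks. To see this, note that the pixel rows and columns containing no special pixel form a connected grid. The remaining pixels form six squares of side $d+1$. Each consists of a site block, a left layer, a bottom layer and an ordinary corner pixel. The left layer and the corner are joined to their left neighbors. The bottom layer is joined to its lower neighbors if $d\ge2$, and to the corner if $d=1$.

Consequently, every small zero-sum change of $A^Tp$ outside the site blocks is produced by a small change of $p$ at ordinary pixels. We use this to make all block values of $A^Tp$ rational multiples of $\theta$, while keeping the strict inequalities. Let $\zeta_0$ be $d^2$ times these values. Repeat $p$ on all cells with the signs $(-1)^{i+j}$. Then $\langle\zeta,Bx\rangle=\langle p,Ax\rangle\le\mathrm{TV}(x)$, which is (i).

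Let $Et$ carry on each site block the corresponding entry of $t$ times $\chi$. The gradients of these pieces are supported on disjoint sets of special pixels. This gives (ii).

If $x\in\mathcal C$, then $\langle p_P,(Ax)_P\rangle=|(Ax)_P|$ at every pixel, so $Ax$ vanishes at ordinary pixels. The connected grids of adjacent cells join, so $x$ equals a constant $\kappa$ outside the site blocks. Let $x'$ equal $x-\kappa$ on one site block of cell $(i,j)$ and vanish elsewhere. Then

$$(-1)^{i+j}\theta\sum_Px'_P=\langle p,Ax'\rangle=\mathrm{TV}(x')\ge0.$$

This proves (iii).

*Case (II).* Let $E$ replicate each entry over its block. Write $A_l$ and $\mathrm{TV}_l$ for the gradient and the anisotropic TV on the LR grid.

A difference of adjacent block means is the average of $d^2$ differences of $x$ at distance $d$. Split each of these into $d$ unit differences. Over the whole grid every HR edge is used $d$ times, so

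$$\mathrm{TV}(x)\ge d\,\mathrm{TV}_l(Bx), \tag{3.2}$$

with equality for block-constant $x$.

Let $t^1$ be the table whose coordinates in cell $(i,j)$ all equal $(-1)^{i+j}$. Put $\zeta=d\,A_l^T\operatorname{sign}(A_lt^1)$, with $\operatorname{sign}0=0$. This integer array has the required alternating form, and (3.2) gives (i).

Admissibility means that $0\le t(0,1)\le t(0,0)\le t(1,0)\le t(1,1)$ in cells with $i+j$ even, and the reverse inequalities in the others. So each difference of an admissible table either vanishes or has the sign of the corresponding difference of $t^1$. This gives (ii).

Conversely, if $x\in\mathcal C$, the differences of $Bx$ have this same property. The LR pixels that are not sites form a connected set, which is empty when $\omega=2$, and $Bx$ is constant on it. The ports are positive multiples of differences along edges. This gives (iii). □

Multiplying $y$, $\alpha$ and $w^0$ by a positive number multiplies all iterates and minimizers by that number. We therefore assume from now on that $\alpha\eta$ is an integer array.

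By (i), $K^T\eta\in\partial(\phi\circ A)(0)$. We fix a field $p\in\partial\phi(0)$ with $A^Tp=K^T\eta$. It satisfies $\|p\|\le Cn$.

### 3.2 Encoding a linear system

A *gate system* has unknown triples $f(\gamma)\in\mathbb R^3$, $0\le\gamma<M$, called *gates*. The entries of each triple add up to zero. The system also has *links*

$$f_{\beta_e}(\gamma'_e)-f_{\beta_e}(\gamma_e)=c_e,\qquad \gamma_e\ne\gamma'_e,$$

indexed by distinct numbers $e\in\{0,\dots,M-1\}$. Each gate will occupy a column of tiles, and each link a row of tiles.

For each link, *mark* the coordinate $\ell_{\beta_e}$ in the eight cells of the tiles $(\gamma_e,e)$ and $(\gamma'_e,e)$. Define a table $t^0$ by its coordinates:

- the marked coordinates equal $0$ in tile $(\gamma_e,e)$ and $-c_e$ in tile $(\gamma'_e,e)$;
- the unmarked coordinates of cell $(i,j)$ equal $(-1)^{i+j}\Lambda_{ij}$, where the *margins* $\Lambda_{ij}$ are at our disposal.

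The data of the system are

$$y=Qt^0+\alpha\eta. \tag{3.3}$$

For an assignment $f$ of zero-sum triples, let $N(f)$ be the table that carries the pattern

$$Vf(\gamma)-\frac{f_{\beta_e}(\gamma_e)}{\ell_{\beta_e}(h)}\,h$$

in every cell of tile $(\gamma,e)$. The second term is omitted if $e$ indexes no link.

Along each LR column, the first term is $\omega$-periodic with zero mean. The second term has this property along each row. Hence $QN(f)=0$. Fix a positive integer $\Lambda_0$, independent of the system, that bounds the absolute values of all coordinates of $N(f)$ whenever $\|f\|_\infty\le2$.

**Theorem 3.1** *In case (I) or (II), suppose that all margins are at least $\Lambda_0$ and that the gate system has a solution $f$ with $\|f\|_\infty\le2$.*

*(a) The table $t^0+N(f)$ is admissible, and its marked coordinates vanish. The image $x(f)=E(t^0+N(f))$ lies in $X^*(y)\cap\mathcal C$ and satisfies $y=Kx(f)+\alpha\eta$.*

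*(b) For every $x\in X^*(y)$, the numbers*

$$\tilde f_\beta(\gamma)=\ell_\beta\big((Bx-t^0)_{2\gamma,j}\big)-\ell_\beta\big((Bx-t^0)_{0,j}\big),\qquad\beta=0,1,2,$$

*are independent of $j$ and solve the gate system.*

*Proof* (a) The links make the marked coordinates vanish, and the margins give the other coordinates the correct signs. Thus $x(f)\in\mathcal C$ and $Kx(f)=Qt^0$. By (3.3),

$$F_y(x)=\tfrac12\|Kx-Qt^0\|^2+\alpha\big(\mathrm{TV}(x)-\langle\eta,Kx\rangle\big)+\text{const}.$$

Both variable terms are nonnegative and vanish at $x(f)$. Therefore

$$X^*(y)=\{x\in\mathcal C:\ Kx=Qt^0\}.$$

(b) Write $Bx$ as a constant plus a table $t$, as in Lemma 3.2(iii). The array $\xi=Bx-t^0$ satisfies $Q\xi=0$. Subtracting horizontally adjacent window sums shows that $\xi(a+\omega,b)-\xi(a,b)$ adds up to zero over any $\omega$ consecutive values of $b$. In particular, it is $\omega$-periodic in $b$.

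Hence $\xi_{ij}-\xi_{0j}$ is independent of $j$ and has zero column sums. By (P1), each $\tilde f(\gamma)$ is a zero-sum triple.

Consider a tile in which $\ell_\beta$ is marked. The value $\ell_\beta(t^0_{ij})$ is the same in its four cells, and $\xi_{ij}$ is a function of $i$ plus a function of $j$. So the four numbers $(-1)^{i+j}\ell_\beta(t_{ij})$ add up to zero. They are nonnegative, so all of them vanish.

Comparing the cells $(2\gamma'_e,2e)$ and $(2\gamma_e,2e)$ now gives $\tilde f_{\beta_e}(\gamma'_e)-\tilde f_{\beta_e}(\gamma_e)=c_e$. □

### 3.3 An ill-conditioned system

Choose a reference gate. Subtracting its triple from all gates preserves the links, so we describe solutions in which that triple is zero. A *stage* of value $z$ consists of three consecutive gates

$$(z,-z,0),\qquad(0,-z,z),\qquad(z,-2z,z).$$

Five links force this form. Two of them tie the displayed zeros to the reference gate. The other three equate port $1$ of the first and second gates, port $0$ of the first and third, and port $2$ of the second and third.

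One further link on port $0$ expresses $z=c$ or $z'-z=c$. One link on port $1$, between the third gate of $z$ and the first gate of $z'$, expresses $z'=2z$.

Let $\mathcal S(a,\delta)$ be the system with stages $z_0,\dots,z_m$, $z'_0,\dots,z'_m$, $o_1,\dots,o_{m'}$ and equations

$$z_0=a,\qquad z_{i-1}=2z_i,\qquad z'_m-z_m=\delta,\qquad z'_{i-1}=2z'_i,\qquad o_j=z'_0,$$

for $1\le i\le m$ and $1\le j\le m'$. It halves the input $m$ times, adds $\delta$, doubles the result $m$ times, and copies it. Its stage values are uniquely determined:

$$z_i=2^{-i}a,\qquad z'_i=2^{-i}(a+2^m\delta),\qquad o_j=a+2^m\delta. \tag{3.4}$$

**Lemma 3.3** *In case (I) or (II), let $\Lambda\ge1$ be an integer, and let $n\ge C\Lambda^2$ be a multiple of $4\omega$. There are an integer $m\ge cn/\Lambda^2$, data $y^+,y^-,\hat y$, images $x^+,x^-,v$ and a linear map $\Gamma$ with the following properties. The constants do not depend on $\Lambda$.*

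*(a) The entries of the three data arrays are at most $C\Lambda$ in absolute value, and those of $y^\pm$ lie in $(2\omega^2)^{-1}\mathbb Z$. The array $y^-$ is the translate of $y^+$ by $(n/2,n/2)$. Moreover,*

$$\|y^\pm\|+\|x^\pm\|\le Cn,\qquad\|v\|\le Cn/\Lambda,\qquad\|y^+-y^-\|\le C.$$

*(b) $y^\pm=Kx^\pm+\alpha\eta$, and the four images $x^+\pm\Lambda v$, $x^-\pm\Lambda v$ lie in $\mathcal C$.*

*(c) $\hat y=y^++Kv$ and $\|y^--\hat y\|\le C2^{-m}$.*

*(d) $\|\Gamma\xi\|\le C\|\xi\|$ and $\|\Gamma Bx\|\le C\|Ax\|$ for all $\xi$ and $x$. If $x\in X^*(y^+)\cup X^*(\hat y)$ and $x'\in X^*(y^-)$, then $\|\Gamma B(x-x')\|\ge cn$.*

*Proof* Put $m'=\lfloor M/36\rfloor$ and $m=\lfloor m'/\Lambda^2\rfloor-1$. Then $\mathcal S(a,\delta)$ has at most $3m'$ stages, $9m'+1$ gates and $18m'$ links. Give its gates and links indices below $M/2$. Add a copy of $\mathcal S(-a,-\delta)$, with its own reference gate and with all indices increased by $M/2$.

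Call a cell *heavy* if it lies in the tile column of a gate of $z_0,\dots,z_m$ in either copy, or in the tile row of a link involving such a gate. There are at most $C(m+1)M\le Cn^2/\Lambda^2$ heavy cells. Give them the margin $(2\Lambda+1)\Lambda_0$, and give all other cells the margin $\Lambda_0$.

Let $y^+,y^-,\hat y$ be the data (3.3) for

$$(a,\delta)=(1,0),\qquad(-1,0),\qquad(-1,2^{1-m}),$$

respectively. Let $f^+,f^-,\hat f$ be the solutions given by (3.4), with reference gates and unused gates set to zero. Their entries are at most $2$ in absolute value. In the first copy, the outputs $o_j$ equal $1$, $-1$ and $1$, respectively. Put

$$x^\pm=x(f^\pm),\qquad v=x(\hat f)-x^+.$$

The table $Bv$ has zero marked coordinates, and its other coordinates are those of $N(\hat f-f^+)$. By (3.4), $\hat f$ and $f^+$ differ only on the stages $z_0,\dots,z_m$ of the two copies. So these coordinates vanish outside the heavy cells, and they are at most $2\Lambda_0$ in absolute value.

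On heavy cells, the unmarked coordinates of $Bx^\pm$ have the admissible sign and absolute value at least $2\Lambda\Lambda_0$. Lemma 3.2(ii) and Theorem 3.1(a) now give (b) and the identity in (c).

The three tables $t^0$ differ only through the constants of four links. This bounds $\|y^+-y^-\|$ and $\|y^--\hat y\|$. For $y^\pm$ the tables have integer coordinates, and hence entries in $\frac12\mathbb Z$. The translation by $(n/2,n/2)$ exchanges the two copies and preserves the margins and $\eta$. The remaining bounds in (a) follow from the sizes of the margins and the number of heavy cells.

For each output stage of the first copy, with first gate $\gamma$, and each $0\le j<2M$, let $\Gamma\xi$ have the entry

$$\ell_0(\xi_{2\gamma,j})-\ell_0(\xi_{2\gamma+2,j}).$$

Each entry of $\Gamma Bx$ is a fixed linear functional of $x$ on a rectangle of three cells, and it vanishes on constants. These rectangles are disjoint. This gives the two upper bounds in (d).

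The vector $\Gamma t^0$ is the same for the three systems. By Theorem 3.1(b), at any minimizer every entry of $\Gamma Bx-\Gamma t^0$ equals the output value. Thus $\|\Gamma B(x-x')\|=2\sqrt{2Mm'}\ge cn$. □

### 3.4 Related constructions

Building linear systems from copying, addition and doubling is a classical device. It appears in Itai's reduction to two-commodity flow [10], in the universality theorem of Průša and Werner [11], and in the hardness results of Kyng and Zhang [12]. The ambiguities of box blur in super-resolution are also well known [13]. Lemma 3.1 uses a discrete form of the duality between Cheeger problems and flows [14].

Bastounis, Hansen and Vlačić [15] prove barriers to computing minimizers of $\ell_1$ and one-dimensional TV problems. There the measurement matrix is part of an inexactly given input. Here the blur, the decimation and the regularizer are fixed, and the whole system is carried by $y$.

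## 4 Lower bounds

The first consequence does not depend on an algorithm.

**Theorem 4.1** *In cases (I) and (II), for every sufficiently large multiple $n$ of $4\omega$, there are data $y,y'$ with entries bounded by $C$ such that*

$$\|y-y'\|\le2^{-cn},\qquad\|B(x-x')\|\ge cn\quad\text{for all }x\in X^*(y),\ x'\in X^*(y').$$

*Consequently, every reconstruction map whose error $\operatorname{err}$ is at most $c/3$ at both $y$ and $y'$ has Lipschitz constant at least $2^{cn}$.*

*Proof* Take $\Lambda=1$, $y=\hat y$ and $y'=y^-$ in Lemma 3.3, and use (c) and (d). The last assertion follows from the triangle inequality. □

The array $\hat y$ needs about $m$ bits per entry. To obtain an iteration bound at fixed bit depth, we must compare the runs for $y^+$ and $y^-$, which are a constant distance apart. A direct use of Lemma 2.1 gives a bound on the squared distance between these runs that grows linearly in $k$. That yields only a polynomial lower bound.

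The next lemma shows that the part $Kv$ of the difference has an effect that is bounded uniformly in $k$. It does not require the iterates to have identified the cone $\mathcal C$.

**Lemma 4.1** *Let $y=K\bar x+\alpha\eta$ and $y'=K\bar x'+\alpha\eta$. Suppose that $\bar x\pm\Lambda v$ and $\bar x'\pm\Lambda v$ lie in $\mathcal C$, and put $\varepsilon=y'-y-Kv$. Let $w^k,w'^k$ be runs of (1.2) for $y,y'$ with the same parameters. Define*

$$\Delta^k=w'^k-w^k-(v,Av,0),$$

$$D=\|w^0-(\bar x,A\bar x,-\alpha p)\|_*,\qquad D'=\|w'^0-(\bar x',A\bar x',-\alpha p)\|_*.$$

*Then, for all $k\ge0$,*

$$\|\Delta^k\|_*^2\le\|\Delta^0\|_*^2+\frac{k\|\varepsilon\|^2}{2\mu}+\frac{D^2+D'^2}{\Lambda}.$$

*Proof* The constant sequence $(\bar x,A\bar x,-\alpha p)$ satisfies (2.2) with $q=\alpha p$ and $g=-\alpha K^T\eta=K^T(K\bar x-y)$. Subtract it from the first run and sum Lemma 2.1:

$$\frac2\mu\sum_{j=1}^k\Big(\|K(x^j-\bar x)\|^2+\langle u^j-A\bar x,\,q^j-\alpha p\rangle\Big)\le D^2. \tag{4.1}$$

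Since $\langle u^j,q^j\rangle=\alpha\phi(u^j)\ge\langle u^j,\alpha p\rangle$, it follows that

$$\frac2\mu\sum_{j=1}^k\langle A\bar x,\alpha p-q^j\rangle\le D^2.$$

Every $x\in\mathcal C$ satisfies $\langle Ax,\alpha p-q^j\rangle=\alpha\phi(Ax)-\langle Ax,q^j\rangle\ge0$. Applying this to $\bar x\pm\Lambda v$ gives

$$\Lambda\,|\langle Av,\alpha p-q^j\rangle|\le\langle A\bar x,\alpha p-q^j\rangle.$$

The same estimates hold for the second run. Hence

$$\frac2\mu\sum_{j=1}^k|\langle Av,q'^j-q^j\rangle|\le\frac{D^2+D'^2}\Lambda. \tag{4.2}$$

The sequence $\Delta^j=(\Delta x^j,\Delta u^j,\Delta\lambda^j)$ satisfies (2.2) with $\Delta g^j=K^T(K\Delta x^j-\varepsilon)$ and $\Delta q^j=q'^j-q^j$. Completing a square and using the monotonicity of $\partial\phi$, we get

$$\langle\Delta x^j,\Delta g^j\rangle\ge-\tfrac14\|\varepsilon\|^2,\qquad\langle\Delta u^j,\Delta q^j\rangle\ge-\langle Av,q'^j-q^j\rangle.$$

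Summing Lemma 2.1 for this sequence and applying (4.2) proves the claim. □

We can now prove the main result.

**Theorem 4.2** *Fix $d,\omega,\alpha$ in case (I) or (II), together with $r\in[0,1)$, $s\in(0,1]$ and $L\ge1$. There are $c>0$ and a finite arithmetic progression $\Sigma\subset\mathbb R$ with the following property. For every sufficiently large multiple $n$ of $4\omega$, there are $y^+,y^-\in\Sigma^{n\times n}$ such that, for all $\mu,R,W_0$ satisfying (2.1), the corresponding iterates $x_+^k,x_-^k$ of (1.2) obey*

$$\max\big\{\operatorname{err}(x_+^k;y^+),\ \operatorname{err}(x_-^k;y^-)\big\}\ge c\qquad(1\le k\le2^{cn}). \tag{4.3}$$

*If $R$ and $W_0$ also commute with translations by whole blocks, then*

$$\operatorname{err}(x_+^k;y^+)\ge c\qquad(1\le k\le2^{cn}). \tag{4.4}$$

The last hypothesis holds for FSR-SADMM and FSR-ADMM, started from zero or from periodic bicubic interpolation.

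*Proof* Use Lemma 3.3, with $\Lambda$ to be chosen below. Apply Lemma 4.1 with $\bar x=x^+$ and $\bar x'=x^-$, so that $\varepsilon=y^--\hat y$. By (2.1) and Lemma 3.3,

$$D+D'\le Cn,\qquad\|\Delta^0\|_*\le C(1+n/\Lambda),\qquad\|\varepsilon\|\le C2^{-m}.$$

Therefore $\|\Delta^k\|_*\le C(1+n/\sqrt\Lambda)$ for $0\le k\le4^m$.

The first relation of (2.2) gives

$$A\Delta x^k=\Delta u^k+\frac{\Delta\nu^{k-1}-\Delta\nu^k}{r+s}.$$

Since $r<1$, the seminorm controls both $\Delta u$ and $\Delta\nu$. Together with the bound on $v$, this yields

$$\|A(x_-^k-x_+^k)\|\le C(1+n/\sqrt\Lambda)\qquad(1\le k\le4^m).$$

Choose minimizers that attain the two errors, and apply the three estimates of Lemma 3.3(d). We obtain

$$c_0n\le C_0n\big(\operatorname{err}(x_+^k;y^+)+\operatorname{err}(x_-^k;y^-)\big)+C_0(1+n/\sqrt\Lambda),$$

where $c_0,C_0>0$ do not depend on $\Lambda$ or $n$.

Fix an integer $\Lambda\ge(4C_0/c_0)^2$. For large $n$, the last term is at most $c_0n/2$, so the two errors add up to at least $c_0/(2C_0)$. With $\Lambda$ fixed, $m$ is at least a constant multiple of $n$, and Lemma 3.3(a) supplies $\Sigma$. This proves (4.3).

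Under the translation hypothesis, the run and the solution set for $y^-$ are the translates of those for $y^+$. The two errors are then equal, which gives (4.4). □

**Remark 4.1 (Nonperiodic boundaries)** In case (I), Theorem 4.1 and (4.3) remain true when $A$ uses Neumann differences and only the blur windows inside the image are observed, as in the unknown-boundary model [16]. Indeed, the field in Lemma 3.2 has no flux across cell boundaries. The array (3.1) is supported on windows contained in a tile. Finally, the proof of Theorem 3.1(b) uses only windows inside the image.

**Remark 4.2 (Sharpness in case (II))** Let $\omega=1$, so that $K=B$, and take anisotropic TV. By (3.2) there is a block-constant minimizer $x^*$. The inequality $F_y(x^*)\le F_y(0)$ gives $\|x^*\|\le2d\|y\|$.

For bounded data and fixed parameters, the argument for (4.1), applied at a saddle point with image $x^*$, gives $\sum_{k\ge1}\operatorname{err}(x^k;y)^2=O(1)$ uniformly in $n$. So the error exceeds a given constant at only a bounded number of iterations. In passing from $\omega=1$ to $\omega=2$, the worst-case number of such iterations changes from $O(1)$ to at least $2^{cn}$.

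## 5 Conclusions

For the uniform blurs considered here, the convergence theorem of [1] cannot be strengthened to a polynomial iteration bound for the reconstructed image. With $N_h=d^2n^2$ pixels, fixed parameters and the usual starting points, constant per-pixel accuracy can require $2^{\Omega(\sqrt{N_h})}$ iterations on data of bounded bit depth. The bound applies to both FSR-SADMM and FSR-ADMM.

These are worst-case results, with constants that we have not optimized, and they do not conflict with the speedups observed on natural images. The construction uses the null space of uniform blur. It does not cover Gaussian blur or isotropic TV with $2\le\omega\le8$, and we do not claim that the exponent $\sqrt{N_h}$ is optimal.

## Appendix: Proof of Lemma 3.1

*The field on the block.* Let $\chi$ minimize TV among nonnegative images supported on $\mathcal I$ with sum $d^2$. Put $\theta=\mathrm{TV}(\chi)/d^2>0$.

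Let $\mathcal P$ be the compact convex set of fields that satisfy $|p_P|\le1$, are supported on edges meeting $\mathcal I$, and have nonnegative flux into $\mathcal I$ on each boundary edge. For $z$ supported on $\mathcal I$, put $T(z)=\max_{p\in\mathcal P}\langle p,Az\rangle$.

The value $T(z)$ is obtained from the formula for $\mathrm{TV}(z)$ by replacing the difference on each boundary edge with the positive part of $z$ at its inner endpoint. Passing to the positive part $z_+$ does not increase any absolute difference. Hence

$$T(z)\ge T(z_+)=\mathrm{TV}(z_+)\ge\theta\sum_Pz_P.$$

Now $T$ is the support function of $\{(A^Tp)|_{\mathcal I}:p\in\mathcal P\}$. So some $p\in\mathcal P$ has $A^Tp=\theta$ on $\mathcal I$. This field satisfies $\langle p,A\chi\rangle=\theta d^2=\mathrm{TV}(\chi)$ and vanishes at ordinary pixels. If $d=1$, the proof is complete.

*Extension to the arms.* Let $d\ge2$, and consider one arm. Number its layers $i=1,\dots,d$ away from $\mathcal I$. Number the pixels of a layer $j=1,\dots,d$ upward or to the right. Let $\varphi_j\in[0,1]$ be the fluxes from this arm into $\mathcal I$, and let $\bar\varphi$ be their mean. Put $\psi_i=i(i-1)/(d(d-1))$ and

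$$U_{ij}=(1-\psi_i)(\varphi_j-\bar\varphi)+(1-i/d)\bar\varphi,\qquad G_{ij}=-(\psi_i-\psi_{i-1})\sum_{j'\le j}(\varphi_{j'}-\bar\varphi).$$

Send the flux $U_{ij}$ from $(i+1,j)$ to $(i,j)$, and the flux $G_{ij}$ from $(i,j)$ to $(i,j+1)$.

We have $U_{0j}=\varphi_j$ and $U_{dj}=G_{i0}=G_{id}=0$. So this extends $p$, and no flux crosses the other three sides of the arm. The net inflow at each pixel of the arm is

$$U_{ij}-U_{i-1,j}+G_{i,j-1}-G_{ij}=-\bar\varphi/d,$$

which is constant.

*The norm bounds.* The positive parts of $\varphi_j-\bar\varphi$ add up to at most $d\bar\varphi(1-\bar\varphi)$, and the negative parts have the same total. Hence

$$|G_{ij}|\le2\bar\varphi(1-\bar\varphi)\frac{i-1}{d-1}.$$

A special pixel of an arm owns $U_{0j}$ and $G_{1j}=0$, so its norm is at most one.

An ordinary pixel of an arm owns $U=U_{ij}$ for some $i\ge1$. Its other flux $G$ is $G_{ij}$ in the right and upper arms, and $G_{i+1,j}$ in the left and lower arms. Put $\sigma=i\bar\varphi/d$. Using $0\le\psi_i\le i/d$ and $\bar\varphi(1-\bar\varphi)^2\le4/27$, we get

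$$-\frac12\le-\frac{i(d-i)}{d(d-1)}\le U\le1-\sigma,\qquad G^2\le\min\Big\{\frac14,\ \frac{32}{27}\sigma\Big\}.$$

If $U\le\frac12$, then $U^2+G^2\le\frac12$. Otherwise $0<\sigma<\frac12$, and

$$U^2+G^2\le1-\tfrac32\sigma+\tfrac{32}{27}\sigma<1.$$

All other ordinary pixels carry zero flux. □

## Endnote

ᵃ The isotropic TV is displayed in [1] without an explicit sum over pixels; we use the standard pixelwise definition. Scheme (1.2) is scheme (3.2) of [1], the form analyzed there, applied to (1.1).
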